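# Optimal PAC-Bayes Bounds for Classification with Stable RNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the PAC-Bayes bound of Eringis et al. (2023) for stable dynamical systems extends to hard labels and the 0–1 loss. Under a mild condition on the labels and the prior, the bound survives for learning rates $\lambda$ up to order $\sqrt N$. This gives a generalisation gap of order $(\mathrm{KL}+1)/\sqrt N$, in place of the usual $\sqrt{\mathrm{KL}/N}$. We prove that this rate is optimal, already for contractive ReLU recurrent neural networks (RNNs) with 18 neurons, a truncated Gaussian prior and one fixed 1-dependent data process. On this process every predictor has generalisation loss $1/2$. Yet the training error of the Gibbs posterior falls from nearly $1/2$ to nearly $0$ as $\lambda/\sqrt N$ passes between two constants. For analytic systems, such as tanh RNNs, we prove that the original form of the bound holds for every $\lambda$.

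## 1 Introduction

Eringis et al. (2023) proved a PAC-Bayes inequality for exponentially stable predictors trained on a single time series. It requires a Lipschitz loss, and their Remark 4.1 notes that ordinary classification is not covered.

**Contribution.** We find the optimal dependence on the KL divergence and the sample size for binary classification. We prove:

1. an upper bound that is linear in the KL divergence;
2. a matching lower bound for ReLU RNNs of fixed size, at every positive contraction rate;
3. the classical square-root behaviour for analytic contractions.

**Motivation.** A stable RNN can be approximated by a network with a short input window (Miller and Hardt 2019). One might therefore expect it to generalise like a static model. But stability only makes the influence of the remote past small, and the sign function ignores scale. Our results measure the statistical cost of this.

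**Generalisation bounds for RNNs.** Koiran and Sontag (1998) bounded the VC dimension of RNNs in terms of the input length. Chen, Li and Zhao (2020), Cheng, Huang and Ma (2024) and Rácz, Petreczky and Daróczy (2024) give bounds for margin or Lipschitz losses. These works concern independent training sequences, whereas we have one trajectory and no prescribed margin.

**Bounds for a single time series.** Lipschitz losses are treated by Alquier and Wintenberger (2012) and Gonon, Grigoryeva and Ortega (2020), and linear state-space models by Petreczky, Al Ahdab and Leth (2026). Abélès, Clerico and Neu (2025) allow bounded losses and predictors with memory. They assume that the loss process mixes at one rate for all predictors, which fails for stable ReLU classifiers (Remark 4.1). To our knowledge, neither the optimal rate $\mathrm{KL}/\sqrt N$ nor the separation between ReLU and tanh was known.

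**Origin of the tools.** Storing many bits in one weight is the device behind the lower bounds of Koiran and Sontag (1998). Our data process hides a sign by symmetry, in the spirit of Kaijser's (1975) filtering counterexample. Our use of Marton's inequality for windows of random length follows Chazottes, Gallo and Takahashi (2026). Uniform estimates for analytic families through finitely generated ideals go back to Bautin; see Françoise and Yomdin (1997).

**Outline.** Section 2 states the problem and an informal theorem. Sections 3 and 4 give the systems and assumptions. Section 5 contains the main results, and Section 6 applies them to the Gibbs posterior. The proofs are in the Appendix.

**Notation.** We write $a_+=\max(a,0)$ and set $\operatorname{sgn}0=1$. Expectation over the data is $\mathbb E$, and expectation over $\theta\sim\rho$ is $E_\rho$. The constants $c,C>0$ may change from line to line. They may depend on the generator, the predictor class and the prior, but not on $N$ or $\lambda$.

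## 2 Problem Formulation and PAC-Bayes Setting

We observe inputs $x(t)$ and labels $y(t)\in\{-1,1\}$ for $0\le t<N$. A predictor $\theta\in\Theta$ is a dynamical system started at time $0$ and driven by $x$. It outputs a real *score* $g_\theta(t|0)$ and predicts $\hat y_\theta(t)=\operatorname{sgn}g_\theta(t|0)$. The empirical and generalisation losses are
$$
\hat{\mathcal L}_N(\theta)=\frac1N\sum_{t=0}^{N-1}\mathbf 1[\hat y_\theta(t)\ne y(t)],\qquad
\mathcal L(\theta)=\lim_{t\to\infty}\mathbf P(\hat y_\theta(t)\ne y(t)).
$$
The gap is $\Delta_N=\mathcal L-\hat{\mathcal L}_N$. Fix a prior $\pi$ and write $\mathrm{KL}(\rho)=D_{\mathrm{KL}}(\rho\|\pi)$.

For Lipschitz losses, Theorem 2.1 of Eringis et al. (2023) gives, for each $\lambda>0$, a high-probability bound of the form
$$
\forall\rho\ll\pi:\quad E_\rho\Delta_N\le\frac1\lambda\Big[\mathrm{KL}(\rho)+\ln\frac1\delta+G\,\frac{\lambda^2+\lambda}{N}\Big].\tag{1}
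$$

**Theorem 2.1 (Informal theorem).** *For the 0–1 loss, (1) holds when $\lambda\le c\sqrt N$. For stable ReLU RNNs it fails whenever $\sqrt N\ll\lambda\ll N$. For stable analytic systems it holds for all $\lambda$.*

**Remark 2.1 (Why the range of $\lambda$ matters).** To obtain $\sqrt{K/N}$ from (1) for posteriors with $\mathrm{KL}(\rho)\le K$, one takes $\lambda\asymp\sqrt{KN}$. The choice $\lambda\asymp\sqrt N$ gives only $K/\sqrt N$.

**Proof strategy.** The upper bounds use the standard change of measure; see Germain et al. (2016).

**Lemma 2.1.** *For $\lambda>0$ let $\Psi(\lambda,N)=\ln E_\pi\mathbb E\,e^{\lambda\Delta_N}$. With probability at least $1-\delta$, all $\rho\ll\pi$ satisfy*
$$\lambda E_\rho\Delta_N\le\mathrm{KL}(\rho)+\ln(1/\delta)+\Psi(\lambda,N).$$
*Every data-dependent $\rho$ also satisfies $\lambda\,\mathbb E E_\rho\Delta_N\le\mathbb E\,\mathrm{KL}(\rho)+\Psi(\lambda,N)$.*

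We bound $\Psi$ through the number of past noise values needed to certify a misclassification.

For the lower bound, we specify the weights of a ReLU network to precision $e^{-O(K)}$, at a KL cost of order $K$. Such a network can store $K$ bits. It can also hold a selected bit for $K$ steps in a decaying signal. The two effects multiply and give a gap of order $\sqrt{K\cdot K/N}$.

## 3 Class of Dynamical Systems

Consider a system $s(t+1)=f(s(t),v(t))$ with output $o(s(t),v(t))$ and bounded state and input sets.

**Definition 3.1 (Class $\mathcal S$; Eringis et al. 2023).** The system is of class $\mathcal S$ if $o$ is Lipschitz, each input $v$ on $\mathbb Z$ has a unique bounded *steady-state* trajectory $s_v$, and there are $C,L$ and $\tau<1$ such that
$$
\|s(t)-s_v(t)\|\le C\tau^{t-t'}\|s(t')-s_v(t')\|,\qquad
\|s_v(t)-s_{v'}(t)\|\le L\sum_{k\ge1}\tau^{k-1}\|v(t-k)-v'(t-k)\|.
$$
Here $s$ is any trajectory driven by $v$ from a time $t'\le t$.

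**Definition 3.2 (Analytic contraction).** A system, possibly depending on $\theta$ in a compact set, is an *analytic contraction* if:

- its state set is compact and convex, and its input set is compact;
- $f$ and $o$ are jointly real analytic in $(s,v,\theta)$ on a neighbourhood of their domain;
- $\|\partial f/\partial s\|_2\le\tau<1$ on that domain.

**Stable RNNs.** For an activation $\phi$, a width $n$ and $\tau\in(0,1)$, consider
$$
s(t+1)=\phi(As(t)+Bx(t)+b),\quad s(0)=0,\qquad g_\theta(t|0)=w_s^\top s(t)+w_x^\top x(t)+\beta.\tag{2}
$$
Let $\Theta_{n,\tau}$ consist of the parameters with $\|A\|_2\le\tau$ and all other entries in $[-2,2]$. For ReLU and tanh these systems are of class $\mathcal S$, with constants uniform in $\theta$. For tanh they are analytic contractions.

## 4 Assumptions on Data and Predictors

**Assumption 4.1 (Stability).** The pair $(y^*(t),x(t))$ is the steady-state output of a class $\mathcal S$ generator driven by bounded i.i.d. noise $e(t)$, and $y(t)=\operatorname{sgn}y^*(t)$. The predictors are of class $\mathcal S$, with common constants and a common state set. They depend continuously on $\theta$ in a compact set $\Theta$.

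Let $g_\theta(t)$ be the steady-state score. A superscript $(m)$ on a quantity at time $t$ means that $e(t-m),e(t-m-1),\dots$ have been replaced by one fixed noise value. There are $C_0$ and $r\in(0,1)$ such that
$$
|y^*(t)-y^{*(m)}(t)|\le C_0r^m,\qquad|g_\theta(t)-g_\theta^{(m)}(t)|\le C_0r^m,\qquad|g_\theta(t|0)-g_\theta(t)|\le C_0r^t.\tag{3}
$$
Indeed, take a common rate $\tau\in(0,1)$. The replacement changes the generator's output at time $t-k$ by $O(\tau^{(m-k)_+})$. It therefore changes $g_\theta(t)$ by $O((m+1)\tau^m)$, and any $r\in(\tau,1)$ works.

**Assumption 4.2 (Little mass near the threshold).** There are $C_1,\alpha>0$ such that, for all $\varepsilon>0$,
$$
\mathbf P(|y^*(0)|\le\varepsilon)\le C_1\varepsilon^\alpha,\qquad E_\pi\mathbf P(|g_\theta(0)|\le\varepsilon)\le C_1\varepsilon^\alpha.
$$

The first condition holds if $y^*$ takes the values $\pm1$. It also holds if labels are sampled from soft labels, since $y^*$ is then the soft label minus an independent uniform variable. By Fubini's theorem, the second condition holds whenever the score has a free output bias and $\pi$ has a bounded density. No margin is required of any individual predictor.

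By (3), $\mathcal L(\theta)$ exists and equals $\mathbf P(y^*(0)g_\theta(0)<0)$ for $\pi$-almost every $\theta$.

**Remark 4.1 (Stability constants alone do not suffice).** Let $u(t)$ be i.i.d. uniform on $[0,1]$, and consider the two neurons
$$s(t+1)=(p-u(t))_+,\qquad h(t+1)=(h(t)+s(t))/4.$$
The steady state of $h$ is positive and has no atoms. Let $\beta$ be its median. Against the constant label $-1$, the score $h-\beta$ has $\mathcal L=1/2$. Started from zero, it has $\hat{\mathcal L}_N=0$ with probability at least $1-Np$. Here $p$ can be arbitrarily small without changing the class $\mathcal S$ constants.

**Example 4.1.** Let $e(t)=(e_1(t),e_2(t))$ be uniform on $[-1,1]\times[0,1]$, and put
$$
y^*(t)=e_1(t-1),\qquad x(t)=\big(e_1(t)e_1(t-1),\;e_2(t)\big).
$$
The predictors are the networks (2). The prior has a density on $\Theta_{n,\tau}$ bounded above and below by positive constants; a truncated Gaussian is one choice.

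Both assumptions hold in this example. The data are 1-dependent, and the generator is an analytic contraction with state $e_1(t-1)$. Replacing $e_1$ by $-e_1$ preserves $x$ and flips $y$. Hence
$$\mathcal L(\theta)=\mathbb E\hat{\mathcal L}_N(\theta)=\tfrac12\quad\text{for every }\theta.\tag{4}$$

## 5 Results

**Theorem 5.1 (Upper bound for class $\mathcal S$).** *Under Assumptions 4.1 and 4.2 there is $G\ge1$, depending only on $C_0,r,C_1,\alpha$, such that*
$$\Psi(\lambda,N)\le G(\lambda^2+\lambda)/N\tag{5}$$
*whenever $G(\lambda^2+\lambda)\le N$. For each such $\lambda$, (1) holds with probability at least $1-\delta$. In particular, with probability at least $1-\delta$,*
$$
\forall\rho\ll\pi:\quad E_\rho\Delta_N\le\sqrt{\frac{2G}{N}}\,\Big(\mathrm{KL}(\rho)+\ln\frac1\delta+1\Big).\tag{6}
$$

**Theorem 5.2 (Matching lower bound).** *Consider Example 4.1 with the ReLU activation, any $n\ge18$ and any $\tau\in(0,1)$. There are $c,C>0$ such that the following holds for all large $N$ and every $K\in[C\ln N,\sqrt N]$. With probability at least $3/4$, some posterior $\rho$ satisfies*
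$$
\mathrm{KL}(\rho)\le K\qquad\text{and}\qquad E_\rho\Delta_N\ge c\,\frac{K}{\sqrt N}.
$$

**Theorem 5.3 (Analytic systems).** *Suppose that Assumptions 4.1 and 4.2 hold, that the generator and the predictors are analytic contractions, and that the noise has a bounded density on a box, which is the generator's input set. Then there is $G$ such that (5), and hence (1), holds for all $\lambda>0$ and all $N$.*

**Discussion of the rate.** Take any bound that depends on $\rho$ only through a nondecreasing function of $\mathrm{KL}(\rho)$ and holds with confidence above $1/4$. By Theorem 5.2 it is at least $cK/\sqrt N$ at $\mathrm{KL}(\rho)=K$. This remains true if the bound is tailored to the data distribution, the architecture and the prior. A posterior with KL divergence at most $K$ may thus need order $K^2$ observations to generalise, rather than order $K$.

Taking $K=\sqrt N$ gives a gap bounded away from zero. The right side of (1) then tends to zero if $\sqrt N\ll\lambda\ll N$. This proves the negative part of Theorem 2.1.

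**The role of the loss and the activation.** Appending $\operatorname{sgn}e_1(t)$ to the noise makes $(y,x)$ in Example 4.1 the output of a class $\mathcal S$ system. So the result of Eringis et al. (2023) covers the same data and ReLU networks under any Lipschitz loss. Theorem 5.3 covers the same data and the 0–1 loss with tanh networks. The slower rate comes from combining ReLU with hard decisions.

## 6 Illustrative Example

The Gibbs posterior $\rho_\lambda\propto\pi e^{-\lambda\hat{\mathcal L}_N}$ minimises $E_\rho\hat{\mathcal L}_N+\mathrm{KL}(\rho)/\lambda$. Eringis et al. (2023) use it with $\lambda=\sqrt N$ in their experiment. For ReLU classifiers, this is exactly the order at which it can start to overfit.

Let $\mathrm{err}(\lambda)=\mathbb E E_{\rho_\lambda}\hat{\mathcal L}_N$ be its expected training error in Example 4.1. By (4), its generalisation loss is always $1/2$.

**Theorem 6.1.** *Let $n\ge18$, $\tau\in(0,1)$ and $\varepsilon\in(0,1)$. There are $c,C,C_\varepsilon>0$ such that, for all large $N$:*

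1. *with ReLU and $\lambda\le c\sqrt N$, we have $\mathrm{err}(\lambda)\ge\frac12-C/\sqrt N$;*
2. *with ReLU and $\lambda\ge C_\varepsilon\sqrt N$, we have $\mathrm{err}(\lambda)\le\varepsilon$;*
3. *with tanh and any $\lambda>0$, we have $\mathrm{err}(\lambda)\ge\frac12-C(\lambda+1)/N$.*

For instance, at $\lambda=N^{3/4}$ the training error tends to $0$ with ReLU and to $1/2$ with tanh.

## 7 Conclusion

For classification with stable systems, the optimal PAC-Bayes rate is $\mathrm{KL}/\sqrt N$ throughout the range $\ln N\lesssim\mathrm{KL}\le\sqrt N$. Analyticity restores the classical rate.

We have not determined the best dependence on the width and the contraction rate. The constant in Theorem 5.3 comes from a compactness argument and is not explicit. Whether that theorem holds for discrete noise also remains open.

## A Appendix

Theorem 5.1 uses Lemma A.1, and Theorem 5.2 uses Lemma A.2. Theorem 5.3 uses Lemmas A.1 and A.3.

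### A.1 Concentration for one classifier

We need Marton's inequality (Boucheron, Lugosi and Massart 2013, Theorem 8.6). Let $X$ have finitely many independent coordinates. Suppose that measurable functions $\xi_i\ge0$ satisfy
$$T(x)-T(x')\le\sum_i\xi_i(x)\mathbf 1[x_i\ne x_i']\quad\text{for all }x,x'.$$
Then, for $s>0$,
$$\ln\mathbb E\,e^{s(\mathbb ET-T)}\le\frac{s^2}{2}\sum_i\mathbb E\,\xi_i(X)^2.\tag{7}$$

**Lemma A.1.** *Assume (3). Fix $\theta$ and an integer $t_0\ge0$, and put $\bar g=r^{-t_0}g_\theta$. Suppose that $|\bar g(t)-\bar g^{(m)}(t)|\le C_0r^m$ for all $m\ge1$, and that $y^*(0)\bar g(0)\ne0$ almost surely. Define*
$$
p_k=\mathbf P\big(\min\{|y^*(0)|,|\bar g(0)|\}\le3C_0r^k\big),\qquad V=\min_{m\ge1}\Big[m+\sum_{k\ge m}(k+1)^2p_k\Big].
$$
*Then $\ln\mathbb E\,e^{\lambda\Delta_N(\theta)}\le[(\lambda^2+\lambda)V+\lambda t_0]/N$ for all $\lambda>0$.*

*Proof.* Let $R_t$ be the least $k\ge1$ such that $y^{*(k)}(t)$ and $\bar g^{(k)}(t)$ have opposite signs and both exceed $2C_0r^k$ in modulus. Put $R_t=\infty$ if there is no such $k$. The sequence $R_t$ is stationary, and the event $\{R_t=k\}$ depends only on $e(t-k+1),\dots,e(t)$.

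Write $R=R_0$. The approximation bounds give three facts.

- $R<\infty$ if and only if $y^*(0)\bar g(0)<0$. Thus $\mathcal L(\theta)=\mathbf P(R<\infty)$.
- $\mathbf P(k<R<\infty)\le p_k$.
- If $R_t\le t-t_0$, then $|g_\theta(t)|>C_0r^{R_t+t_0}\ge C_0r^t$. So $g_\theta(t|0)$ has the sign of $g_\theta(t)$, and the prediction at time $t$ is wrong.

We may assume $V<\infty$. Let $m$ attain the minimum defining $V$, and put $W=\mathbb E[R^2;\,m<R<\infty]$. The second fact gives $m+W\le V$.

Let $T=\sum_{t=0}^{N-1}\mathbf 1[R_t\le t-t_0]$, which is a function of $e(1),\dots,e(N-1)$. Then $T\le N\hat{\mathcal L}_N(\theta)$, and
$$
N\mathcal L(\theta)-\mathbb ET=\sum_{t=0}^{N-1}\mathbf P(t-t_0<R<\infty)\le t_0+\mathbb E[R;\,R<\infty]\le t_0+V.\tag{8}
$$

Split $T=T_1+T_2$ according to whether $R_t\le m$ or $R_t>m$. The terms of $T_1$ are independent within each residue class modulo $m$. Hölder's inequality and Hoeffding's lemma give
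$$\ln\mathbb E\,e^{s(\mathbb ET_1-T_1)}\le s^2mN/8.$$

A term of $T_2$ that equals one stays equal to one unless a noise value in its window changes. So (7) applies to $T_2$ with
$$\xi_i=\#\{t<N:\ m<R_t\le t-t_0,\ \ t-R_t<i\le t\}.$$
Expanding the square and using stationarity,
$$\mathbb E\,\xi_i^2\le\sum_{k,k'\ge1}\mathbf P\big(R>m,\ \max(k,k')\le R<\infty\big)=W.$$
By Cauchy–Schwarz,
$$\ln\mathbb E\,e^{s(\mathbb ET-T)}\le s^2N(m/4+W)\le s^2NV.$$
Take $s=\lambda/N$ and use (8). ∎

### A.2 A programmable ReLU network

We work in the setting of Theorem 5.2 and write $u=e_2$. Let $\mathcal G$ be the $\sigma$-algebra generated by $|e_1|$ and $u$. Given $\mathcal G$, the labels are independent uniform signs. Also, almost surely,
$$\operatorname{sgn}x_1(t)=y(t)y(t+1).\tag{9}$$

Fix integers $N\ge3$ and $1\le J\le M\le N$, and a number $p\in[1/N,1/2]$.

- A time $0\le t<N$ is a *marker* if $u(t)<p$.
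- Its *address* is $j=\lfloor\nu\rfloor$, where $\nu=J(p-u(t))/p$. Given the marker positions, the addresses are independent and uniform on $\{0,\dots,J-1\}$.
- For $0\le k\le j$, the marker emits a *pulse of index $k$* at time $t+4+k$, provided that none of $t+1,\dots,t+k+1$ is a marker.

If $t'$ is the next marker, all pulses of $t$ occur by time $t'+2$, and so precede those of $t'$. For any time $t$, let $a(t)$ be the time of the last pulse strictly before $t$, and let $k(t)$ be its index. Put $a(t)=-\infty$ if there is none.

**Lemma A.2.** *There are an event $\Omega_0$ of probability at least $1-6/N$ and a set $\mathcal A\subseteq\{0,\dots,N-1\}$, both determined by $\mathcal G$, such that the following holds on $\Omega_0$.*

1. *Every $t<N$ with $t-a(t)\le M$ belongs to $\mathcal A$, and every $t\in\mathcal A$ has $t-a(t)\le4M$.*
2. *For each $\sigma=(\sigma_0,\dots,\sigma_{J-1})\in\{-1,1\}^J$ there is a set $\Theta_\sigma$ with $\pi(\Theta_\sigma)\ge e^{-C_2(M+\ln N)}$ such that, for all $\theta\in\Theta_\sigma$ and $0\le t<N$,*
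$$
\hat y_\theta(t)=\begin{cases}\sigma_{k(t)}\,y(a(t))\,y(t),&t\in\mathcal A,\\ 1,&t\notin\mathcal A.\end{cases}\tag{10}
$$

*The constant $C_2$ depends only on $n,\tau,\pi$.*

*Proof.* Put $\gamma=\tau/108$, $\gamma_0=\gamma/12$ and $\eta=N^{-4}$. Let $\Omega_0$ be the event that $|x_1(t)|\ge\eta$ and $|u(t)-p|\ge N\eta$ for all $0\le t<N$, and that every marker has $\operatorname{dist}(\nu,\mathbb Z)\ge\eta$. Its complement has probability at most $N(2\sqrt\eta+2N\eta+2\eta)\le6/N$. We work on $\Omega_0$.

Below, a prime on a neuron denotes its value at the next time step. All neurons start at zero.

**Step 1: storing $\sigma$.** Set $\omega_k=1$ for $k\ge J$, and $\omega_k=\sigma_k(\omega_{k+1}+2)/3$ for $0\le k<J$. Then
$$\tfrac13\le|\omega_k|\le1,\qquad\omega_{k+1}=3|\omega_k|-2,\qquad\operatorname{sgn}\omega_k=\sigma_k\quad(k<J).$$
Only $\omega_0$ will enter the weights.

**Step 2: reading the bits (8 neurons).** With $\kappa=\eta J/p\le1$, define
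$$
\begin{aligned}
s_1'&=(p-u)_+,&s_2'&=(p-u+\eta)_+,\\
s_3'&=\gamma(s_1)_+,&s_4'&=\gamma(s_2-s_1)_+,\\
\chi'&=\gamma(\chi+s_4-s_1)_+,&z'&=\gamma(z-\chi+\kappa s_3-s_1)_+,
\end{aligned}
$$
$$v_\pm'=\gamma\big(\pm(3v_++3v_--2\chi+\omega_0s_4)-s_1\big)_+.$$

If $t$ is not a marker, then $s_1(t+1)=s_3(t+2)=s_4(t+2)=0$. If $t$ is a marker, then
$$s_1(t+1)\ge N\eta,\qquad s_4(t+2)=\gamma\eta,\qquad\kappa s_3(t+2)=\gamma\eta\nu.$$

We claim that $\chi,z,v_\pm$ vanish at time $t+2$ for each marker $t$. Moreover, if none of $t+1,\dots,t+k+1$ is a marker, then at time $t+3+k$,
$$\chi=\gamma^{k+2}\eta,\qquad z=\chi\,(\nu-k)_+,\qquad v_\pm=\chi\,(\pm\omega_k)_+.\tag{11}$$
These cases cover all times from two steps after the first marker. Before that, the four neurons are zero.

The claim follows by induction on time. By (11), the terms other than $-s_1$ in each of the last four brackets sum to at most $2\gamma J\eta\le N\eta$. Hence a marker resets these neurons to zero. While $s_1=0$, the recursions first load $\gamma^2\eta(1,\nu,\omega_0)$ into $(\chi,z,v_+-v_-)$ and then advance $k$ by one at each step.

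**Step 3: pulses (4 neurons).** Define
$$q_1'=\gamma(z)_+,\qquad q_2'=\gamma(z-\eta\chi)_+,\qquad q_\pm'=\gamma(z-\eta v_\mp)_+.$$
Put $P=q_1-q_2$ and $I=q_+-q_-$. By (11) and the definition of $\Omega_0$, either $z=0$ or $z\ge\eta\chi\ge\eta v_\pm$. So at a pulse of index $k$,
$$P=\gamma^{k+3}\eta^2,\qquad I=\omega_kP.$$
At all other times $P=I=0$.

**Step 4: tracking the label (6 neurons).** Write $X=\gamma_0S+\gamma I$, where $S$ is the following linear combination of four neurons:
$$S'=(X+x_1)_+-(X-x_1)_+-(x_1)_++(-x_1)_+.$$
If $|X|\le|x_1|$, then $S'=X\operatorname{sgn}x_1$. With $\beta>0$ to be chosen, add the neurons
$$h'=(\gamma_0h+\gamma P)_+,\qquad\tilde h'=(\gamma_0h+\gamma P-\beta)_+.$$
The sequence $h$ is determined by $\mathcal G$ and does not depend on $\sigma$ or $\beta$. Induction gives $|S|\le h\le\gamma^3\eta^2$ and $|X|\le h'\le\eta$. So $S'=X\operatorname{sgn}x_1$ throughout the sample.

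At every pulse we have $h\le2P$. For index $0$ this follows from $h\le\gamma^3\eta^2$. A pulse of index $k\ge1$ and size $P$ immediately follows one of size $P/\gamma$. By induction on $k$, it has $h\le(2\gamma_0+\gamma)P/\gamma\le2P$.

At a pulse of index $k$ we therefore have
$$|\gamma_0S|\le\gamma P/6,\qquad|\gamma I|\ge\gamma P/3,\qquad h'\le7\gamma P/6.$$
Thus $\operatorname{sgn}X=\sigma_k$ and $|X|\ge h'/7$. Between pulses, both $|S|$ and $h$ are multiplied by $\gamma_0$ at each step. The signs in (9) telescope, so for every $t$ after the first pulse,
$$\operatorname{sgn}S(t)=\sigma_{k(t)}\,y(a(t))\,y(t),\qquad h(t)/7\le|S(t)|\le h(t).\tag{12}$$

**Step 5: the output.** Put $\beta_0=\gamma_0^{2M+2}\eta^2/3$. If $t-a(t)\le M$, then
$$h(t)\ge\gamma_0^{M-1}\gamma^{J+3}\eta^2\ge3\beta_0.$$
If $t-a(t)>4M$, then $h(t)\le\gamma_0^{4M}\gamma^3\eta^2<\beta_0$.

Choose the least $\beta\in[\beta_0,2\beta_0]$ whose distance from each of $h(0),\dots,h(N-1)$ is at least $\beta_0/(4N)$. It exists because the excluded open intervals have total length at most $\beta_0/2$. The set $\mathcal A=\{t<N:h(t)>\beta\}$ then satisfies part 1.

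Take the score
$$g=\eta S+\beta-h+\tilde h=\eta S+(\beta-h)_+.$$
On $\mathcal A$ we have $g=\eta S$ and $|g|\ge\eta\beta_0/7$. Outside $\mathcal A$,
$$g\ge\beta_0/(4N)-2\eta\beta_0\ge\eta\beta_0/7.$$
By (12), this network satisfies (10) with margin $\eta\beta_0/7$.

**Step 6: prior mass.** We have used 18 neurons, and we give any others zero weights. Each entry of $A$ is at most $3\gamma$ in modulus, so $\|A\|_2\le54\gamma=\tau/2$. All other parameters lie in $[-1,1]$.

States are uniformly bounded over $\Theta_{n,\tau}$. Hence any two parameter vectors satisfy
$$\|s_\theta(t+1)-s_{\bar\theta}(t+1)\|\le\tau\|s_\theta(t)-s_{\bar\theta}(t)\|+C\|\theta-\bar\theta\|.$$
It follows that $g_\theta(t|0)$ is Lipschitz in $\theta$, uniformly in $t$ and the input. So the ball $\Theta_\sigma$ of radius $c\eta\beta_0$ around our network lies in $\Theta_{n,\tau}$, and all its members satisfy (10). The dimension is fixed and the prior density is bounded below, which gives the stated mass. ∎

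### A.3 Properties of analytic contractions

The next lemma says that an analytic score forgets the past at a uniform rate *relative to its own size*, however small that size is. We use two classical results.

**Bounded division** (H. Cartan; Gunning and Rossi 1965, Section II.D). Let $\psi_1,\dots,\psi_q$ be holomorphic on an open set $\mathcal U\ni\theta_0$. There are a neighbourhood $\mathcal U_0$ of $\theta_0$ and a constant $C$ with the following property. Suppose $\psi$ is bounded and holomorphic on $\mathcal U$, and its germ at $\theta_0$ lies in the ideal generated by the $\psi_j$. Then $\psi=\sum_jh_j\psi_j$ on $\mathcal U_0$, with $|h_j|\le C\sup_{\mathcal U}|\psi|$.

**Sublevel estimate** (Brudnyi 1999). Let $\psi$ be holomorphic, with $|\psi|\le C$, on a complex ball of radius $3d$ with real centre. Suppose $\sup|\psi|\ge c$ on the concentric real ball of radius $d$. Then the part of that real ball where $|\psi|\le\varepsilon$ has volume at most $C'\varepsilon^{\alpha'}$. The constants $C',\alpha'>0$ depend only on $c,C,d$ and the dimension.

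**Lemma A.3.** *In the setting of Theorem 5.3, let $\|g_\theta\|$ be the supremum of $|g_\theta(0)|$ over all noise sequences in the box. After increasing $r<1$, there are $C,\alpha'>0$ such that, whenever $\|g_\theta\|>0$,*
$$
|g_\theta(t)-g_\theta^{(m)}(t)|\le Cr^m\|g_\theta\|,\qquad\mathbf P\big(|g_\theta(0)|\le\varepsilon\|g_\theta\|\big)\le C\varepsilon^{\alpha'}
$$
*for all $m\ge1$ and $\varepsilon>0$.*

*Proof.* **Step 1: holomorphic extension.** Let $Q$ be the noise box. Connect the generator and the predictor in series. The state Jacobian of the joint map $F(s,e,\theta)$ is block triangular. After multiplying the predictor's state by a small constant, this Jacobian has norm uniformly below one.

For small $d$, the map $F$ and the output map extend holomorphically, with bounded derivatives, to the product of the complex $d$-neighbourhoods of the state set, $Q$ and $\Theta$. After increasing $r$, we have $\|\partial F/\partial s\|\le r<1$ there.

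Restrict $e$ and $\theta$ to complex $d'$-neighbourhoods $\mathcal V\supset Q$ and $\mathcal U\supset\Theta$. The distance of $F(s,e,\theta)$ from the real state set is then at most $rd+Cd'$, which is below $d$ for small $d'$. So $F$ is a uniform contraction of the convex $d$-neighbourhood of the state set into itself.

Consequently $g_\theta(0)$ extends, as a uniform limit of iterates, to a bounded function $\Gamma(\theta,\mathbf e)$ of $\theta\in\mathcal U$ and $\mathbf e=(e(0),e(-1),\dots)\in\mathcal V^{\mathbb N}$. It is jointly holomorphic in $\theta$ and any finite set of noise coordinates. If $\mathbf e$ and $\mathbf e'$ share their first $m$ coordinates, then
$$\sup_{\theta\in\mathcal U}|\Gamma(\theta,\mathbf e)-\Gamma(\theta,\mathbf e')|\le Cr^m.\tag{13}$$

**Step 2: division.** Fix $\theta_0\in\Theta$. Let $\mathcal I$ be the ideal of holomorphic germs at $\theta_0$ generated by the functions $\Gamma(\cdot,\mathbf e)$ with $\mathbf e\in Q^{\mathbb N}$. The ring of germs is Noetherian, so finitely many of these functions generate $\mathcal I$. Each has modulus at most $\|g_\theta\|$ at $\theta\in\Theta$. Bounded division gives
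$$|\psi(\theta)|\le C\|g_\theta\|\sup_{\mathcal U}|\psi|\qquad(\theta\in\mathcal U_0\cap\Theta)\tag{14}$$
for every bounded holomorphic $\psi$ on $\mathcal U$ with germ in $\mathcal I$.

The germ of $\Gamma(\cdot,\mathbf e)$ still lies in $\mathcal I$ when the first $m$ coordinates of $\mathbf e$ are allowed to range over $\mathcal V$. To see this, let $\mathfrak m$ be the maximal ideal. Membership in $\mathcal I+\mathfrak m^k$ means that finitely many linear combinations of Taylor coefficients at $\theta_0$ vanish. These combinations are holomorphic on the connected set $\mathcal V^m$ and vanish on $Q^m$, so they vanish identically. Krull's intersection theorem gives $\bigcap_k(\mathcal I+\mathfrak m^k)=\mathcal I$, as required.

Now cover $\Theta$ by finitely many sets $\mathcal U_0$. From (13) and (14) we obtain, for all $\theta\in\Theta$,
$$
|\Gamma(\theta,\mathbf e)-\Gamma(\theta,\mathbf e')|\le Cr^m\|g_\theta\|,\qquad|\Gamma(\theta,\mathbf e'')|\le C\|g_\theta\|.\tag{15}
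$$
Here $\mathbf e,\mathbf e'\in Q^{\mathbb N}$ share their first $m$ coordinates, and $\mathbf e''\in\mathcal V^{\mathbb N}$ has finitely many coordinates outside $Q$. This proves the first claim.

**Step 3: small values.** Fix $m_0$ with $Cr^{m_0}\le1/2$ in (15). Condition on all noise values except the first $m_0$, and regard $\psi=\Gamma/\|g_\theta\|$ as a function of those $m_0$ values. By (15), whatever $\theta$ and the conditioning are,
$$\sup_{\mathcal V^{m_0}}|\psi|\le C,\qquad\sup_{Q^{m_0}}|\psi|\ge\tfrac12.$$

Cover $Q^{m_0}$ by finitely many small real balls. By Montel's theorem, the holomorphic functions obeying these two bounds form a compact family. No member vanishes identically on a real ball. So $\sup|\psi|$ is uniformly bounded below on each ball of the cover. The sublevel estimate and the bounded noise density give the second claim. ∎

### A.4 Proofs of the main results

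We use the following consequence of Jensen's inequality. If $Y\ge0$ has an exponential tail under $\pi$, there is $G\ge1$, depending only on the tail bound, with $E_\pi e^{Y/G}\le\exp(1)$. Then
$$\ln E_\pi e^{sY}\le sG\qquad(0\le s\le1/G).\tag{16}$$

**Proof of Theorem 5.1.** For $\pi$-almost every $\theta$, Lemma A.1 applies with $t_0=0$. Assumption 4.2 gives $E_\pi p_k\le2C_1(3C_0r^k)^\alpha$. By Markov's inequality,
$$\pi(V>m+1)\le\sum_{k\ge m}(k+1)^2E_\pi p_k,$$
which decays exponentially in $m$. Applying (16) with $Y=V$ and $s=(\lambda^2+\lambda)/N$ proves (5). Lemma 2.1 then gives (1).

For (6), put $\lambda_0=\sqrt{N/(2G)}$. If $\lambda_0\ge1$, then (5) gives $\Psi(\lambda_0,N)\le1$, and Lemma 2.1 applies. Otherwise the right side of (6) exceeds one. ∎

**Proof of Theorem 5.2.** Let $2C_2\ln N\le K\le\sqrt N$. Apply Lemma A.2 with
$$J=\lfloor c_1K\rfloor,\qquad M=4J,\qquad p=1/M,\qquad c_1=\min\{1/(8C_2),\,1/200\}.$$
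Then $C_2(M+\ln N)\le K$, and $J\to\infty$ as $N\to\infty$.

For a pulse at time $a$, let $D_a=\#\{t\in\mathcal A:a(t)=a\}$. Define
$$Z_k=\sum_{\text{pulses }a\text{ of index }k}D_a\,y(a),\qquad Z_*=\sum_{0\le t<N,\ t\notin\mathcal A}y(t).$$
On $\Omega_0$, choose $\sigma_k=\operatorname{sgn}Z_k$ and let $\rho$ be $\pi$ conditioned on $\Theta_\sigma$. Then $\mathrm{KL}(\rho)\le K$. By (4) and (10),
$$2N\,E_\rho\Delta_N=\sum_{k<J}|Z_k|+Z_*.\tag{17}$$

To bound this sum, take $\lfloor N/M\rfloor$ consecutive blocks of length $M$. Let $n_k$ count the blocks that contain exactly one marker, located among their first $J$ positions and having address $k$. Such a marker emits its last pulse, of index $k$, with at least $2J-3\ge J$ times remaining in the block. No later pulse occurs in the block, so this pulse has $D_a\ge J$. Khintchine's inequality gives, on $\Omega_0$,
$$\mathbb E\big[|Z_k|\,\big|\,\mathcal G\big]\ge J\sqrt{n_k/3}.$$

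Each $n_k$ is binomial with mean
$$\mu=\lfloor N/M\rfloor\,p(1-p)^{M-1}\ge\frac{N}{100J^2}\ge400.$$
Also $\mathbb E|\sqrt{n_k}-\sqrt\mu|\le\mathbb E|n_k-\mu|/\sqrt\mu\le1$. By Markov's inequality, $\sum_k\sqrt{n_k}\ge J\sqrt\mu/2$ with probability at least $1-2/\sqrt\mu\ge9/10$. On this event and $\Omega_0$,
$$\mathbb E\Big[\sum_k|Z_k|\,\Big|\,\mathcal G\Big]\ge\frac{J\sqrt N}{40}.$$

Given $\mathcal G$, the $Z_k$ are independent, since they involve disjoint sets of labels. Moreover $D_a\le4M$ and $\sum_aD_a\le N$. Thus
$$\operatorname{Var}\Big(\sum_k|Z_k|\,\Big|\,\mathcal G\Big)\le\sum_aD_a^2\le16JN,\qquad\mathbb E[Z_*^2\mid\mathcal G]\le N.$$
By Chebyshev's inequality, (17) is at least $J\sqrt N/80$ with probability at least $9/10-6/N-C/J$. For large $N$ this probability exceeds $3/4$, and $J\ge c_1K/2$. ∎

**Proof of Theorem 5.3.** Multiplying all scores by one positive constant, we may assume $\|g_\theta\|\le1$. Assumption 4.2 gives $\pi(\|g_\theta\|\le\varepsilon)\le C\varepsilon^\alpha$. Hence
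$$t_0(\theta)=\min\{t\in\mathbb Z_{\ge0}:r^t\le\|g_\theta\|\}$$
is finite for $\pi$-almost every $\theta$ and has an exponential tail. Let $G'$ be its constant in (16).

We have $1\le r^{-t_0}\|g_\theta\|\le1/r$. By the first claim of Lemma A.3, Lemma A.1 applies with this $t_0$, after enlarging $C_0$ independently of $\theta$. By the second claim and the assumption on $y^*$, the numbers $p_k$ decay geometrically, uniformly in $\theta$. So $V\le\bar V$ for a constant $\bar V$.

For $\lambda\le N/G'$, Lemma A.1 and (16) give
$$\Psi(\lambda,N)\le[(\lambda^2+\lambda)\bar V+\lambda G']/N.$$
For $\lambda>N/G'$, the bound $\Delta_N\le1$ gives $\Psi(\lambda,N)\le\lambda\le G'\lambda^2/N$. Take $G=\bar V+G'$. ∎

**Proof of Theorem 6.1.** *Parts 1 and 3.* Put $\bar\Delta=\frac12-\mathrm{err}(\lambda)$. Comparing $\rho_\lambda$ with $\pi$ in its defining minimisation and using (4), we get $\mathbb E\,\mathrm{KL}(\rho_\lambda)\le\lambda\bar\Delta$. In particular $\bar\Delta\ge0$.

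For any $\lambda_0\ge2\lambda$, Lemma 2.1 gives $\lambda_0\bar\Delta\le\lambda\bar\Delta+\Psi(\lambda_0,N)$. Therefore
$$\bar\Delta\le2\Psi(\lambda_0,N)/\lambda_0.$$
Part 1 follows from Theorem 5.1 with $\lambda_0=\sqrt{N/(2G)}$. Part 3 follows from Theorem 5.3 with $\lambda_0=2\lambda$.

*Part 2.* For large $N$, apply Lemma A.2 with
$$J=\lceil\sqrt N\rceil,\qquad p=\frac{\varepsilon}{8\sqrt N},\qquad M=\lceil p^{-1}\ln(8/\varepsilon)\rceil.$$
If exactly one marker $t'$ has address $k$, put $\sigma_k=y(t'+4+k)$. Otherwise put $\sigma_k=1$.

On $\Omega_0$, formula (10) shows that every $\theta\in\Theta_\sigma$ is correct at a time $t\ge M$, provided that:

- there is no marker in $[t-J-4,t-1]$;
- there is a marker in $[t-M,t-1]$;
- the last marker before $t$ shares its address with no other marker.

Indeed, $t$ then belongs to $\mathcal A$, and $a(t)$ is the last pulse of that marker, so $\sigma_{k(t)}=y(a(t))$.

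The probability that one of these conditions fails is at most
$$(J+4)p+(1-p)^M+Np/J\le\varepsilon/2.$$
Comparing $\rho_\lambda$ with $\pi$ conditioned on $\Theta_\sigma$ now gives
$$\mathrm{err}(\lambda)\le\frac\varepsilon2+\frac{M+6}{N}+\frac{C_2(M+\ln N)}{\lambda}.$$
For large $N$, this is at most $\varepsilon$ whenever $\lambda\ge C\varepsilon^{-2}\ln(8/\varepsilon)\sqrt N$. ∎
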